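# Doubly Logarithmic Fourier Lifts of Complete Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier approach to off-policy estimation under interference is built for independent Bernoulli assignments. Loomba and Eckles propose reaching correlated designs by writing the assignment as a function of independent seeds, and ask which designs have such a lift of low complexity. We study complete randomization of $n$ units with treated fraction bounded away from zero and one, using Bernoulli seeds whose probabilities may differ. We construct a lift that always treats the prescribed number of units and is within total variation $\varepsilon$ of the design. Every treatment in it has Fourier degree $O((\log\log(n/\varepsilon))^3)$ and depends on polylogarithmically many seeds. The previous degree bound was $O(\log n)$, which fair seeds cannot improve at inverse-polynomial error when half the units are treated. Conversely, for arbitrary seed probabilities, every lift with error bounded away from one has influence sets of average size $\Omega(\log n)$ and degree at least $\log_2\log n-O(1)$. For errors between inverse polynomial and constant, the least degree is therefore $(\log\log n)^{\Theta(1)}$. The exponent lies between one and three and remains open.

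## 1. Introduction

When one unit's treatment can affect the outcomes of others, causal summaries change with the assignment policy. Loomba and Eckles [1] show how to transport these summaries between independent Bernoulli policies. They expand each outcome in a biased Fourier basis, and the variance of their weights is governed by the outcome's Fourier degree and influence set. Many experiments, however, fix the number of treated units, either overall or within clusters [2, 3]. The treatments are then dependent, and the product basis is no longer orthonormal.

Section 7 of [1] proposes a way around this. If the assignment can be written as $\boldsymbol Z=\tau(\boldsymbol U)$ for independent seeds $\boldsymbol U$, then an outcome $y$ can be replaced by $y\circ\tau$ and analyzed in the seed space. The authors observe that this lift can enlarge the dimension and raise the degree, and they leave open which correlated designs avoid these costs. Independent cluster assignment and matched pairs have lifts of degree one. Complete randomization is the first serious test, because all units must share one exact constraint while remaining exchangeable.

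The closest earlier work concerns the complexity of sampling. With fair seeds, Viola's reduction [4] and Czumaj's switching networks [5] generate complete randomization to inverse-polynomial error with decision trees of depth $O(\log n)$, and hence with that degree. Viola [4] shows that this depth is necessary at such errors when half the units are treated. Filmus et al. [6] prove lower bounds for fair seeds when the treated fraction vanishes. For arbitrarily biased seeds, the strongest lower bound we know of is due to Kane, Ostuni and Wu [7], who show that influence sets must grow at an iterated-logarithm rate. They also give fair-seed samplers with polylogarithmic influence sets.

The framework of [1] allows every coordinate its own probability, and we find that this freedom lowers the degree exponentially. We make two contributions. First, for treated fractions bounded away from zero and one, we construct a lift with inverse-polynomial error and degree $O((\log\log n)^3)$. It extends to blocked and two-stage saturation designs. Second, in the same range of treated fractions, we prove that no choice of Bernoulli seeds gives degree below $\log_2\log n-O(1)$ or influence sets of size $o(\log n)$, even at any constant error below one.

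Sec. 2 defines lifts. Secs. 3 and 4 state the upper and lower bounds, and Sec. 5 compares them with fair seeds. All proofs are in Appendix A.

## 2. Setup and lifts of a design

Let $\nu_{n,k}$ be *complete randomization*, the uniform law on vectors in $\{0,1\}^n$ with exactly $k$ ones. Throughout, we fix $\alpha\in(0,1/2]$ and assume

$$p\triangleq k/n\in[\alpha,1-\alpha].$$

A *lift* consists of a map $\tau=(\tau_1,\dots,\tau_n):\{0,1\}^N\to\{0,1\}^n$ and independent seeds $U_j\sim\operatorname{Bernoulli}(\rho_j)$. The number $N$ and the probabilities $\rho_j\in(0,1)$ are unrestricted. The *error* of a lift for a design $\nu$ is the total variation distance between $\nu$ and the law of $\tau(\boldsymbol U)$. If an experimenter runs a lift of error $\varepsilon$ in place of $\nu$, every rejection or coverage probability changes by at most $\varepsilon$, whatever the interference.

The Fourier degree of a function on the cube is its degree as a multilinear polynomial, and does not depend on the seed probabilities [8]. Its influence set $\Gamma_f$ is the set of coordinates on which it depends. Write $\Gamma_i\triangleq\Gamma_{\tau_i}$, and define the degree, width and mean width of a lift:

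$$\deg(\tau)\triangleq\max_i\deg(\tau_i),\qquad L(\tau)\triangleq\max_i|\Gamma_i|,\qquad \bar L(\tau)\triangleq\frac1n\sum_{i=1}^n|\Gamma_i|.$$

For any outcome function $y$, substitution gives

$$\deg(y\circ\tau)\le\deg(y)\deg(\tau),\qquad |\Gamma_{y\circ\tau}|\le|\Gamma_y|\,L(\tau).\tag{1}$$

The no-interference outcomes $y_i(\boldsymbol z)=z_i$ attain both factors. Degree and width are thus the worst-case costs of carrying the restrictions in [1, Table 1] into the seed space.

## 3. A low-degree lift from heterogeneous seeds

A *decision tree of depth $d$* computes a function by reading at most $d$ seeds, each chosen in light of the earlier answers. Such a function has degree at most $d$ and at most $4^d$ nonzero Fourier coefficients.

**Theorem 3.1 (Doubly logarithmic lift).** *There is a constant $C=C(\alpha)$ with the following property. Let $k/n\in[\alpha,1-\alpha]$, $0<\varepsilon\le1/10$ and $\ell=\log(n/\varepsilon)$. Then $\nu_{n,k}$ has a lift of error at most $\varepsilon$ such that:*

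1. *every seed vector produces exactly $k$ treated units;*
2. *each $\tau_i$ has a decision tree of depth at most $C(\log\ell)^3$, so $\deg(\tau)\le C(\log\ell)^3$;*
3. *$L(\tau)\le\ell^C$, and at most $n\ell^C$ seeds are used.*

**Interpretation.** Take $\varepsilon$ to be any fixed negative power of $n$. By (1), an outcome of degree $d$ lifts to degree $O(d(\log\log n)^3)$. The dimension and the influence sets grow by polylogarithmic factors, and each treatment has $n^{o(1)}$ nonzero Fourier coefficients.

To see the difficulty, divide the treated count between two halves of the population and recurse. The law of each split depends on the splits above it, so a unit must read about $\log n$ of them. If the splits were independent, as for Gaussian variables, a small cell of units could divide this work: each unit would carry part of one split, and a shuffle would hide who carries what. Binomial splits are not independent, and the discrepancy accumulates over the cells.

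Our construction removes this dependence by attaching an auxiliary Gaussian vector to every node of the tree. Given these vectors, the splits are independent, and their cumulant functions are *quadratic* in the Gaussians up to negligible error. A quadratic is a sum of terms that each involve two variables. Each split can therefore be generated as a sum of pieces that each read only a few variables.

The main step is identity (5) in the appendix. It is an intertwining of kernels in the spirit of Rogers and Pitman [9], and it recenters polynomial expansions along a tree as the fast multipole method does [10]. We also use known tools: moment matching for Gaussian mixtures [11, 12], discrete Gaussian convolution and expansion into digits [13, 14], and shuffling by hypergeometric splits [15].

The theorem composes across clusters. In a *two-stage design*, each cluster first receives one of $J$ levels. The clusters are then completely randomized, independently, with treated counts determined by the cluster and its level.

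**Corollary 3.2 (Blocked and saturation designs).** *Fix $J$. Consider a two-stage design on $n$ units, with arbitrary cluster sizes and all within-cluster treated fractions in $\{0,1\}\cup[\alpha,1-\alpha]$. Suppose that levels are assigned independently, or that $J=2$ and levels are completely randomized with a fraction in $[\alpha,1-\alpha]$. For $0<\varepsilon\le1/10$, the design has a lift of error at most $\varepsilon$ satisfying parts 2 and 3 of Theorem 3.1, with $C=C(\alpha,J)$.*

## 4. Limits for arbitrary Bernoulli seeds

The next result places no restriction on the number of seeds or on their probabilities.

**Theorem 4.1 (Necessary width and degree).** *For every $\eta\in(0,1)$ there are $c,C,n_0>0$, depending only on $\alpha$ and $\eta$, with the following property. If $n\ge n_0$ and $k/n\in[\alpha,1-\alpha]$, then every lift of $\nu_{n,k}$ with error at most $1-\eta$ satisfies*

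$$\bar L(\tau)\ge c\log n,\qquad \deg(\tau)\ge\log_2\log n-C.$$

**Interpretation.** Even without interference, the lifted outcomes have logarithmic influence sets on average and unbounded degree. Together with Theorem 3.1, this shows that for fixed $A,\eta>0$ and any permitted error between $n^{-A}$ and $1-\eta$, the least degree is $(\log\log n)^{\Theta(1)}$ and the least width is $(\log n)^{\Theta(1)}$. One lift attains both.

As in [4, 7], the proof conditions on heavily used seeds. If the mean width is small, then at some scale there are too few such seeds to coordinate the remaining local dependence. A network variance estimator then shows that a lift which looks like $\nu_{n,k}$ locally must let its treated count fluctuate.

## 5. Comparison with fair seeds

The following is Viola's granularity argument [4], stated for Fourier degree. We include it only for comparison.

**Proposition 5.1 (Fair seeds).** *Let $n$ be even. If all seeds have probability $1/2$, a lift of $\nu_{n,n/2}$ with error $\varepsilon<1/3$ satisfies $16^{-\deg(\tau)}\le\varepsilon+C/n$ for an absolute constant $C$.*

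**Interpretation.** Every treatment in this design is a fair coin. Yet at inverse-polynomial error, generating the design from fair coins requires logarithmic degree, while unequal coins give doubly logarithmic degree. Table 1 summarizes the comparison.

| Seeds | Lower bound on degree | Upper bound on degree |
|---|---|---|
| Fair | $\Omega(\log n)$ (Proposition 5.1, after [4]) | $O(\log n)$ [4, 5] |
| Arbitrary Bernoulli | $\log_2\log n-O(1)$ (Theorem 4.1) | $O((\log\log n)^3)$ (Theorem 3.1) |

**Table 1.** Lifts of $\nu_{n,n/2}$ at inverse-polynomial error.

## 6. Discussion

For complete randomization with a nondegenerate treated fraction, the loss of low-degree structure anticipated in [1] is unavoidable but only doubly logarithmic. We have not determined the exponent of $\log\log n$. The cube in Theorem 3.1 comes entirely from shuffling within cells of polylogarithmic size, and every other part of the construction has depth $O(\log\log(n/\varepsilon))$. A shallower shuffle would narrow the gap.

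Low degree does not by itself extend every result of [1]. Under $\nu_{n,k}$, two treatments have covariance $-p(1-p)/(n-1)$, and a lift of error $\varepsilon$ changes this by at most $3\varepsilon$. When $\varepsilon<p(1-p)/(3n)$, all influence sets therefore intersect, and the overlap bound in [1, Theorem 4.1] is uninformative. Moreover, a lift that always treats $k$ units does so under every seed policy. Transport across saturations requires variation in saturation, as in the designs of Corollary 3.2.

Finally, our lift is approximate and its constants are large, so the result is asymptotic. The least degree of an exact lift remains open, as does the corresponding question for covariate-balancing designs.

## Appendix A. Proofs

### Preliminaries for Theorem 3.1

Constants depend only on $\alpha$. Increasing $\ell$ if necessary, we assume that it exceeds a large constant. A quantity is *polylogarithmic* if it is at most $\ell^C$, and *negligible* if it is at most $e^{-c\ell^2}$. Since $n\le e^\ell$, multiplication by a polynomial in $n$ and $\ell$ preserves negligibility, and a negligible error is below $\varepsilon$.

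We write $\approx$ for a negligible difference between numbers, or a negligible total variation distance between laws. Put $q=\lceil\ell^2\rceil$. Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, with $\phi=\phi_I$. The form $\langle x,y\rangle=\sum_jx_jy_j$ is bilinear, also for complex vectors.

A *word* is a random element with polylogarithmically many values. Any word can be generated exactly by a binary search of depth $O(\log\ell)$, with a separate seed of the required probability at each nondegenerate branching. If its law depends on a bounded number of earlier words, we use separate seeds for each of their values. Each word then uses polylogarithmically many seeds.

**Lemma A.1 (Shuffling, after [15]).** *A uniform permutation of $b$ positions can be generated from $b^{O(1)}$ Bernoulli seeds so that the image of each position is found by reading $O(\log^3b)$ seeds.*

*Proof.* Choose uniformly the $\lfloor b/2\rfloor$ positions to be sent to the lower half. To do so, bisect the positions recursively and draw each split of the chosen count from its hypergeometric law. A position reads the $O(\log b)$ splits above it, at cost $O(\log b)$ each. It thereby learns whether it is chosen, and its rank among the chosen or the unchosen positions. Now permute these two sets of ranks independently, by the same procedure. There are $O(\log b)$ rounds. ∎

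**Lemma A.2 (Gaussian smoothing).**

**(a)** *Let $X$ have dimension at most two and $|X|\le\ell$, and let $v\in[1/4,1]$. There is a word $W$ with $|W|\le\ell$ such that $X+\mathcal N(0,vI)\approx W+\mathcal N(0,vI)$, where the summands are independent.*

**(b)** *A standard Gaussian can be coupled with independent words $W_0,\dots,W_{q-1}\in[-\ell,\ell]$, called its digits, so that it differs negligibly from $\sum_j2^{-j}W_j$ outside an event of negligible probability.*

**(c)** *Let $v\in(0,1]$. Let $A$ be analytic on $|t|\le10\ell/\sqrt v$ and real on the real axis, with $A(0)=0$ and $|A|\le1/10$. There is a law $\mathcal L(v,A)$ on $[-\ell,\ell]$ whose characteristic function is $\approx\exp(-vt^2/2+A(it))$ for $|t|\le2\ell$.*

**(d)** *Consider two laws in dimension $j\le2$, each the convolution of $\mathcal N(0,I/4)$ with a law supported in a ball of polylogarithmic radius. If their characteristic functions differ negligibly on $[-\ell,\ell]^j$, then the laws differ negligibly.*

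*Proof.* (a) Rescale to $v=1$, so that the ball containing $X$ has radius at most $2\ell$. By Carathéodory's theorem, some word in the same ball matches all moments of $X$ of degree at most $D=\lceil40\ell^2\rceil$. Let $\Delta$ be the difference of the two laws. By Cauchy–Schwarz,

$$\|\Delta*\phi\|_1^2\le\int\frac{(\Delta*\phi)^2}{\phi}=\iint e^{\langle x,x'\rangle}\,d\Delta(x)\,d\Delta(x')\le4\sum_{j>D}\frac{(4\ell^2)^j}{j!},$$

which is negligible.

(b) Write a standard Gaussian as $\mathcal N(0,3/4)+\frac12\mathcal N(0,1)$. Truncate the first summand at $\ell$ and apply (a). Repeat this $q$ times, and discard the remaining Gaussian, whose coefficient is $2^{-q}$.

(c) By rescaling, take $v=1$. Write $e^{A(t)}=1+\sum_{j\ge1}a_jt^j$. Cauchy's estimate gives $|a_j|\le\frac15(10\ell)^{-j}$. With $\operatorname{He}_j$ the Hermite polynomials, set

$$f(y)=\phi(y)\Big(1+\sum_{j=1}^qa_j\operatorname{He}_j(y)\Big).$$

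Its Fourier transform is $e^{-t^2/2}(1+\sum_{j\le q}a_j(it)^j)$, which has the required accuracy, and $\int f=1$.

For a standard Gaussian $\zeta$ we have $\operatorname{He}_j(y)=\mathbb E(y+i\zeta)^j$. Hence $|\operatorname{He}_j(y)|\le(|y|+\sqrt j)^j\le(3\ell)^j$ when $|y|\le\ell$ and $j\le q$. Thus $f>0$ on $[-\ell,\ell]$. Also, $\int f^2/\phi=1+\sum_{j\le q}a_j^2j!\le2$, so $|f|$ has negligible mass elsewhere. Restrict $f$ to $[-\ell,\ell]$ and normalize.

(d) The Gaussian factor makes both characteristic functions negligible in $L^1$ outside $[-\ell,\ell]^j$. By Fourier inversion, the densities differ negligibly at every point. Both laws have negligible mass outside a ball of polylogarithmic radius. ∎

Define $\mathcal M(A)\triangleq\mathcal L(1/4,A)*\mathcal N(0,1/4)$. Its characteristic function is $\approx\exp(-t^2/4+A(it))$ for $|t|\le2\ell$.

### Proof of Theorem 3.1

**Step 1: Cells and cumulants.** Set

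$$K=\lceil\ell^{13}\rceil,\quad K'=\lceil\ell^{15}\rceil,\quad \Lambda=20\ell\sqrt K,\quad\theta=\ell^{-C_1},\quad b_0=\lceil\ell^{C_2}\rceil.$$

We first choose $C_1$ large, and then $C_2$ large. In every bound of the form $\theta\ell^C$ below, $C$ does not depend on these two choices.

If $n<2b_0$, shuffle a fixed assignment by Lemma A.1. Otherwise, divide the units into $m=2^R$ cells of sizes $b_a\in\{b,b+1\}$, where $b_0\le b<2b_0$ and $1\le R\le2\ell$. Under $\nu_{n,k}$, the cell counts are independent $\operatorname{Bin}(b_a,p)$ variables conditioned to sum to $k$. The conditioning event has probability at least $1/(n+1)$.

Let $\sigma^2=bp(1-p)$. The cumulant generating function of $(\operatorname{Bin}(b_a,p)-pb_a)/\sigma$ is $s^2/2+\Psi_a(s)$, where

$$|\Psi_a(s)|\le C(|s|^2+|s|^3)/\sqrt b\qquad\text{for complex }|s|\le\sigma/2.$$

Define $f(s)=(\theta s,(\theta s)^2,\dots,(\theta s)^q)^\top$, and write the degree-$q$ Taylor polynomial of $\Psi_a$ as $\langle\beta_a,f(s)\rangle$. The first coordinate of $\beta_a$ is zero. For large $C_2$, Cauchy's estimate on $|s|=1/\theta$ gives $\|\beta_a\|_1\le1$ and

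$$\Psi_a(s)\approx\langle\beta_a,f(s)\rangle\qquad\text{for }|s|\le\ell.\tag{2}$$

**Step 2: An exact identity on the tree.** View the cells as the leaves of a complete binary tree with root $o$. Put $\gamma=1+1/R$. For a node $v$ of height $r$, let $\beta_v$ be the sum of the vectors $\beta_a$ over its $2^r$ leaves. For $g\in\mathbb R^q$, define

$$\psi_v(t)=\langle\beta_v,f(2^{-r/2}t)\rangle,\qquad\mu_v(t)=\gamma^r2^{r/2}f(2^{-r/2}t),$$

$$A_v(t;g)=\psi_v(t)+\langle\mu_v(t),g\rangle-\tfrac12\langle\mu_v(t),\mu_v(t)\rangle.$$

Thus

$$\phi(g)e^{A_v(t;g)}=e^{\psi_v(t)}\phi(g-\mu_v(t)).\tag{3}$$

The binomial theorem gives $f(s+\delta)=T(\delta)f(s)+f(\delta)$, where $T(\delta)$ is lower triangular with entries $\binom jl(\theta\delta)^{j-l}$ for $1\le l\le j\le q$. Suppose $v$ has children $v0$ and $v1$. Put

$$t_0=\frac{t+u}{\sqrt2},\qquad t_1=\frac{t-u}{\sqrt2},\qquad\delta=2^{-r/2}u.$$

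The children evaluate $f$ at $2^{-r/2}t\pm\delta$, so

$$\begin{aligned}
\begin{pmatrix}\mu_{v0}(t_0)\\ \mu_{v1}(t_1)\end{pmatrix}&=B(u)\mu_v(t)+\eta(u),\\
\psi_{v0}(t_0)+\psi_{v1}(t_1)&=\psi_v(t)+\langle\lambda(u),\mu_v(t)\rangle+\omega(u),
\end{aligned}\tag{4}$$

where

$$B(u)=\frac1{\gamma\sqrt2}\begin{pmatrix}T(\delta)\\T(-\delta)\end{pmatrix},\qquad\eta(u)=\frac1{\gamma\sqrt2}\begin{pmatrix}\mu_v(u)\\ \mu_v(-u)\end{pmatrix},$$

$$\lambda(u)=\gamma^{-r}2^{-r/2}\big[(T(\delta)-I)^\top\beta_{v0}+(T(-\delta)-I)^\top\beta_{v1}\big],$$

$$\omega(u)=\langle\beta_{v0},f(\delta)\rangle+\langle\beta_{v1},f(-\delta)\rangle.$$

For complex $|t|,|u|\le\Lambda$, we have $\|T(\pm\delta)-I\|\le2q\theta|\delta|$. Since $\|\beta_v\|_1\le2^r$ and the first coordinate of every $\beta_v$ vanishes,

$$|\mu_v(t)|,\,|\eta(u)|\le6\theta\Lambda,\qquad|\lambda(u)|\le2q\theta\Lambda,\qquad|\psi_v(t)|,\,|\omega(u)|\le(\theta\Lambda)^2.$$

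Let $\Sigma(u)=I-B(u)B(u)^\top$. Because $B(0)^\top B(0)=\gamma^{-2}I$, we have $\Sigma(0)\succeq I/(2R)$. Also $\|\Sigma(u)-\Sigma(0)\|\le\theta\ell^C$, so $\Sigma(u)$ is positive definite for real $|u|\le\Lambda$. For $g'\in\mathbb R^{2q}$, suppressing the argument $u$ on the right, define

$$L_u(g'\mid g)=e^{\omega+\langle\lambda,g\rangle-\langle\lambda,\lambda\rangle/2}\,\phi_\Sigma\big(g'-B(g-\lambda)-\eta\big),$$

$$Q_v(u;g,g')=\log\frac{L_u(g'\mid g)}{L_0(g'\mid g)}.$$

Expanding the inverse and log-determinant of $\Sigma(u)$ around $\Sigma(0)$ gives the following property.

> **(P)** $A_v$ and $Q_v$ are polynomials of degree at most two in $(g,g')$. Their coefficients are analytic on the disc of radius $\Lambda$, real on the real axis, zero at the origin, and bounded by $\theta\ell^C$.

Now generate *latent vectors* down the tree. Take $G_o\sim\mathcal N(0,I_q)$ and

$$G_v'\triangleq\begin{pmatrix}G_{v0}\\G_{v1}\end{pmatrix}=B(0)G_v+\Sigma(0)^{1/2}\zeta_v,$$

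with independent standard Gaussian vectors $\zeta_v$. The transition density is $L_0$, and $G'_v$ is standard Gaussian. We claim that

$$\mathbb E\big[e^{A_v(t;G_v)+Q_v(u;G_v,G_v')}\,\big|\,G_v'\big]=e^{A_{v0}(t_0;G_{v0})}\,e^{A_{v1}(t_1;G_{v1})}.\tag{5}$$

For real $t$ and $u$, multiply the left side at $G_v'=g'$ by $\phi(g')$. By (3) and completion of the square, the result is

$$\begin{aligned}
e^{\psi_v}\int\phi(g-\mu_v)L_u(g'\mid g)\,dg
&=e^{\psi_v+\omega+\langle\lambda,\mu_v\rangle}\int\phi(g-\lambda-\mu_v)\,\phi_\Sigma\big(g'-B(g-\lambda)-\eta\big)\,dg\\
&=e^{\psi_v+\omega+\langle\lambda,\mu_v\rangle}\,\phi(g'-B\mu_v-\eta).
\end{aligned}$$

The last line uses $BB^\top+\Sigma=I$. By (3) and (4), it equals $\phi(g')$ times the right side of (5). By (P), the exponent on the left of (5) is bounded by $\theta\ell^C(1+|G_v|^2+|g'|^2)$. Both sides are therefore analytic for $|t|,|u|<\Lambda$, and (5) holds for these complex arguments too.

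**Step 3: Independent cell variables.** Given the latent vectors, draw independently

$$Y_o\sim\mathcal M(A_o(\cdot\,;G_o)),\qquad F_v\sim\mathcal M(Q_v(\cdot\,;G_v,G_v'))\quad\text{for each internal node }v.$$

Here and below, we use $\mathcal M(0)$ instead whenever a latent argument has a coordinate outside $[-\ell,\ell]$. By (P), these laws are defined. Set recursively

$$Y_{v0}=(Y_v+F_v)/\sqrt2,\qquad Y_{v1}=(Y_v-F_v)/\sqrt2.$$

The vector of leaf values is

$$Y=\frac{Y_o\mathbf1}{\sqrt m}+\sum_vF_vh_v,$$

where $h_v=2^{-r/2}(\mathbf1_{v0}-\mathbf1_{v1})$ are the Haar vectors, an orthonormal basis of $\mathbf1^\perp$.

Let $Y^*$ have independent coordinates, obtained by drawing independent standard Gaussian vectors $G_a$ and then $Y_a^*\sim\mathcal M(A_a(\cdot\,;G_a))$. We show that $Y\approx Y^*$.

Suppose that at some node $v$, the vector $G_v$ is standard Gaussian and $Y_v$ is drawn from $\mathcal M(A_v(\cdot\,;G_v))$. Condition on $G_v'=g'$ with $\|g'\|_\infty\le\ell/4$, which excludes only negligible probability. Then

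$$G_v\sim\mathcal N\big(B(0)^\top g',(1-\gamma^{-2})I\big),$$

so the event $\|G_v\|_\infty>\ell$ has negligible probability. By (P) and Cauchy–Schwarz, its contribution to (5) is also negligible. For $|t|,|u|\le\ell$, the conditional characteristic function of $(Y_v,F_v)$ is therefore

$$\approx e^{-(t^2+u^2)/4}\,e^{A_{v0}(it_0;G_{v0})}\,e^{A_{v1}(it_1;G_{v1})}.$$

We have $t^2+u^2=t_0^2+t_1^2$ and $tY_v+uF_v=t_0Y_{v0}+t_1Y_{v1}$. By Lemma A.2(d), at negligible cost we may replace $Y_{v0}$ and $Y_{v1}$ by conditionally independent draws from $\mathcal M(A_{v0}(\cdot\,;G_{v0}))$ and $\mathcal M(A_{v1}(\cdot\,;G_{v1}))$.

The lower latent vectors and splits depend on $(G_v,Y_v,F_v)$ only through $G_v'$. After the replacement, the two subtrees are thus independent, and each satisfies the supposition made at $v$. Performing the $m-1$ replacements from the root down proves $Y\approx Y^*$.

Let $\varphi_a$ be the density of $Y_a^*+\mathcal N(0,1/2)$. By (2) and (3), its characteristic function is $\approx e^{-t^2/2+\Psi_a(it)}$ for $|t|\le\ell$, and it is bounded by $e^{-t^2/4}$ everywhere. The characteristic function of the standardized binomial is bounded by $e^{-ct^2}$ for $|t|\le\pi\sigma$. Fourier inversion for $0\le j\le b_a$, and the Gaussian tail of $\varphi_a$ for other $j$, give

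$$\sum_{j\in\mathbb Z}\left|\frac1\sigma\varphi_a\Big(\frac{j-pb_a}\sigma\Big)-\mathbb P(\operatorname{Bin}(b_a,p)=j)\right|\approx0.\tag{6}$$

**Step 4: Fixing the total.** Let $\Pi$ be the projection onto $\mathbf1^\perp$, and put $Y_o^*=\langle Y^*,\mathbf1\rangle/\sqrt m$. For $z\in\mathbf1^\perp$,

$$\prod_a\varphi_a(z_a)\ \propto\ \mathbb E\,e^{-|z-Y^*|^2}=\mathbb E\big[e^{-(Y_o^*)^2}e^{-|z-\Pi Y^*|^2}\big].\tag{7}$$

From now on, reweight the law of $Y^*$ by $e^{-(Y_o^*)^2}$, and the construction of Step 3 by $e^{-Y_o^2}$. By (7), the vector $\Pi Y^*+\mathcal N(0,\Pi/2)$ then has density proportional to $\prod_a\varphi_a(z_a)$ on $\mathbf1^\perp$.

Reweighting leaves the conditional law of the other latent vectors and the splits, given $G_o$, unchanged. It remains to describe the new law of $G_o$. We have $|Y_o|\le2\ell$ up to negligible probability, so $e^{-y^2}$ may be replaced by its periodization with period $2\pi\ell$. For $\|g\|_\infty\le\ell$, Poisson summation gives

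$$\mathbb E\big[e^{-Y_o^2}\mid G_o=g\big]\approx\frac1{2\sqrt\pi\,\ell}\sum_{t\in\mathbb Z/\ell,\ |t|\le\ell}e^{-t^2/2}\operatorname{Re}e^{A_o(it;g)},\tag{8}$$

where the expectation is taken before reweighting. By (P), the right side is close to $1/\sqrt2$. The weights are at most one and have mean at least $1/2$, so $\sum_vF_vh_v\approx\Pi Y^*$ still holds after reweighting.

By (3) and (8), the new density of $G_o$ is, up to negligible $L^1$ error, a positive combination of the $O(\ell^2)$ functions

$$\operatorname{Re}\big[e^{\psi_o(it)}\phi(g-\mu_o(it))\big].$$

Let $E_t$ be a plane containing the real and imaginary parts of $\mu_o(it)$, with projection $\Pi_t$. The displayed function is the convolution of $\mathcal N(0,I-\Pi_t/2)$ with the signed measure on $E_t$ of density

$$\operatorname{Re}\big[e^{\psi_o(it)}\phi_{I/2}(x-\mu_o(it))\big].$$

By the bounds in Step 2, this density is positive for $|x|\le\ell$ and has negligible absolute mass elsewhere. Restrict it to that disc, normalize, and apply Lemma A.2(a) within $E_t$. We obtain

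$$G_o\approx W+(I-\Pi_t/2)^{1/2}\zeta.\tag{9}$$

Here the pair $(t,W)$ is a word with $|W|\le\ell$, called the *root word*, and $\zeta$ is an independent standard Gaussian vector.

**Step 5: Rounding to integer counts.** Put $\kappa^2=K'\ell^2$. For $x\in\mathbf1^\perp$, define the partial sums

$$P_a(x)=\sum_{a'\le a}(pb_{a'}+\sigma x_{a'}).$$

To *round* $x$, independently draw integers $\widetilde P_a$ for $1\le a<m$, with probabilities proportional to $\phi_{\kappa^2}(\,\cdot-P_a(x))$. Set $\widetilde P_0=0$ and $\widetilde P_m=k$, and output the counts $N_a=\widetilde P_a-\widetilde P_{a-1}$. Poisson summation gives

$$\sum_{j\in\mathbb Z}\phi_v(j-y)\approx1\qquad\text{for all }y\in\mathbb R,\ v\ge\ell^2/2.\tag{10}$$

Adding independent $\mathcal N(0,\kappa^2)$ noise to the interior partial sums adds to $x$ a Gaussian vector of covariance $(\kappa/\sigma)^2\Delta$, where

$$\Delta=\sum_{a<m}(e_a-e_{a+1})(e_a-e_{a+1})^\top.$$

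Let $h_v'$ be the Haar vectors shifted cyclically by one cell. Each $(e_a-e_{a+1})/\sqrt2$ is one of the $h_v$ or $h_v'$, and $\Pi=\sum_vh_vh_v^\top=\sum_vh_v'h_v'^\top$. For large $C_2$ we have $8\kappa^2\le\sigma^2$. Hence $\Pi/2-(\kappa/\sigma)^2\Delta$ is the covariance of a sum $\Xi$ of the vectors $h_v$ and $h_v'$ with independent centered Gaussian coefficients of variance at most $1/4$. Take $\Xi$ independent of everything else.

Consider rounding $\Pi Y^*+\Xi$. By (10), the probability of each output is a constant times the density of $\Pi Y^*+\mathcal N(0,\Pi/2)$ at the corresponding point, up to negligible relative error. By Step 4, it is thus proportional to

$$\prod_a\varphi_a\big((N_a-pb_a)/\sigma\big)\qquad\text{on }\ \sum_aN_a=k,$$

up to the same error. By (6) and the bound $1/(n+1)$ in Step 1, these counts have the law of the cell counts under $\nu_{n,k}$, up to negligible total variation. The same therefore holds when we round

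$$X=\sum_vF_vh_v+\Xi.$$

**Step 6: Generating the counts from words.** Use (9), and replace every coordinate of $\zeta$ and of the $\zeta_v$ by its digit expansion from Lemma A.2(b). Outside an event of negligible probability, this changes all latent vectors negligibly. Given the root word, $(G_v,G_v')$ is now an affine function of at most $\ell^6$ digits, with polylogarithmic coefficients.

By (P), expanding into monomials gives

$$Q_v(u;G_v,G_v')=\sum_{j=1}^KQ_{v,j}(u),$$

padded with zeros if necessary. Each $Q_{v,j}$ depends only on the root word and on at most two digits. It vanishes at zero, is real on the real axis, and satisfies $|Q_{v,j}|\le\theta\ell^C\le1/(10K)$ on $|u|\le\Lambda$.

Given the root word and all digits, draw independent pieces from the laws $\mathcal L(1/(4K),Q_{v,j})$. Add them and an independent $\mathcal N(0,1/4)$. Multiplying characteristic functions and applying Lemma A.2(d) shows that this sum can replace $F_v$ at negligible cost. Because of its Gaussian summand, Lemma A.2(a) lets us replace the pieces by words, one at a time. Finally, expand that summand, and the coefficients of $\Xi$, into digits.

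We have now coupled $X$, to within negligible distance outside an event of negligible probability, with a sum of terms $Wh$. In each term:

- $h$ is one of the vectors $h_v$ or $h_v'$, and each such vector is used at most $K+2q$ times;
- $W$ is a word with $|W|\le\ell$, whose law depends at most on the root word and two digits.

Moving $x$ by a negligible distance changes the law of its rounding negligibly. We may therefore round this sum instead of $X$.

At a given boundary $a$, at most $3R$ of the vectors $h$ have a nonzero partial sum. At each height there is at most one ordinary vector, one shifted vector that does not wrap around, and one that does. Thus $P_a$ is a deterministic term plus fewer than $K'$ terms, each a fixed multiple of one word. Pad with zeros to obtain exactly $K'$ terms.

Round each term $y$ independently to an integer, with probabilities proportional to $\phi_{\ell^2}(\,\cdot-y)$. For $v_1,v_2\ge\ell^2$, completing the square gives

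$$\sum_{j\in\mathbb Z}\phi_{v_1}(j-y_1)\phi_{v_2}(s-j-y_2)=\phi_{v_1+v_2}(s-y_1-y_2)\sum_{j\in\mathbb Z}\phi_{v_1v_2/(v_1+v_2)}(j-y')$$

for some real $y'$. By (10), the sum of the rounded terms therefore has the law required of $\widetilde P_a$, up to negligible error. At further negligible cost, truncate each rounding to $|j-y|\le\ell^2$. Each rounding is then a word.

In $\widetilde P_a-\widetilde P_{a-1}$, pair the two roundings of each term. Before rounding, the difference for a term $Wh$ is $\sigma Wh(a)$, and the difference for the deterministic term is $pb_a$. Consequently,

$$N_a=\lfloor pb_a\rfloor+\sum_{j=1}^{2K'}N_{a,j},\qquad N_{a,j}\in\mathbb Z,\quad|N_{a,j}|\le D\triangleq\lceil3\sigma\ell\rceil.\tag{11}$$

Each $N_{a,j}$ is found by reading at most six words: the root word, two digits, $W$, and two roundings. Both (11) and $\sum_aN_a=k$ hold for every seed vector.

**Step 7: From counts to treatments.** Create $b_a$ binary slots in cell $a$. For each $j$, reserve $2D$ slots and fill the first $D+N_{a,j}$ with ones. Among the unreserved slots, fill a fixed set of $\lfloor pb_a\rfloor-2K'D$ with ones. All other slots are zero. This is feasible because $K'D\le C\ell^{16}\sqrt b\le\alpha b/8$ for large $C_2$. The cell now contains exactly $N_a$ ones.

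Assign the units to the slots by Lemma A.1, independently in each cell. Given the counts, the treated sets are then independent and uniform, exactly as under $\nu_{n,k}$. The total error is negligible, and the treated count is always $k$.

A unit reads $O(\log^3b)=O(\log^3\ell)$ seeds to find its slot, and $O(\log\ell)$ more to evaluate it. Over all branches, it can reach only its cell's shuffle and the polylogarithmically many words behind (11). Its influence set is therefore polylogarithmic. Discarding unused seeds proves part 3. ∎

### Proof of Corollary 3.2

For each cluster and level, take a separate lift from Theorem 3.1 with error $\varepsilon/(n+1)$, or a constant assignment if the treated fraction is zero or one. Generate independent levels exactly by binary search, or completely randomized levels by Theorem 3.1 with the same error. A unit first reads its cluster's level and then evaluates the corresponding lift. The two depths add. The width is at most the first-stage width plus $J$ times the second-stage width. Coupling the first stage, and then each cluster, bounds the error by $\varepsilon$. ∎

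### Proof of Theorem 4.1

Notation in this proof is independent of that in the construction. We use two published results.

- A Boolean function of degree $d$ depends on at most $C2^d$ coordinates, for an absolute constant $C$ [16].
- Suppose centered variables $\xi_i$ have dependency neighborhoods of size at most $t$, and their sum has variance $s^2$. The Wasserstein distance from the standardized sum to $\mathcal N(0,1)$ is then at most $t^2s^{-3}\sum_i\mathbb E|\xi_i|^3+Ct^{3/2}s^{-2}(\sum_i\mathbb E\xi_i^4)^{1/2}$ [17, Sec. 3].

By the first result, it suffices to bound the mean width. Fix $\beta>0$ with $3\beta^{1/3}<\eta$ and $\beta\le\alpha(1-\alpha)/16$. Let $J=\lfloor\frac1{10}\log_2n\rfloor$, and suppose $\bar L(\tau)\le\beta J/4$. We construct an event that distinguishes the lift from $\nu_{n,k}$.

**Choosing a scale.** Let $\lambda_u$ be the number of units whose influence sets contain seed $u$. Summing two geometric series gives

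$$\sum_{j=1}^J\sum_u\min\{\lambda_u^2/2^j,\,2^j\}\le4\sum_u\lambda_u\le\beta nJ.$$

Hence some $t\in[2,n^{1/10}]$ satisfies $\sum_u\min\{\lambda_u^2/t,t\}\le\beta n$. Define

$$H=\{u:\lambda_u>t\},\qquad I=\Big\{i:\sum_{u\in\Gamma_i\setminus H}\lambda_u\le t\Big\}.$$

Then $|H|\le\beta n/t$. Also $\sum_{u\notin H}\lambda_u^2\le\beta nt$, so $|I^c|\le\beta n$.

For $i\in I$, let $N_i$ consist of $i$ and the units of $I$ that share with $i$ a seed outside $H$. This relation is symmetric, and $|N_i|\le t$. Given $\boldsymbol U_H$, it defines a dependency graph for the treatments in $I$.

**The distinguishing event.** Put

$$X_i=\frac{Z_i-p}{\sqrt{p(1-p)}},\qquad S=\sum_{i\in I}X_i,\qquad Q=\frac1n\sum_{i\in I}\sum_{j\in N_i}X_iX_j.$$

For $h\in\{0,1\}^H$, let $\mu^h$ be the mean of $X_I$ under the lift, given $\boldsymbol U_H=h$. Set $\Theta=2(|H|+\sqrt n)/(p(1-p))$. Let $\mathcal E$ be the set of assignments satisfying:

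1. $|S|\le\beta^{1/3}\sqrt n$;
2. $Q\ge3/4$;
3. $\langle\mu^h,X_I\rangle\le|\mu^h|^2/2$ for every $h$ with $|\mu^h|^2\ge\Theta$.

**Probability under complete randomization.** Here $S=-\sum_{i\notin I}X_i$ has mean zero and variance at most $\beta n$. Condition 1 therefore fails with probability at most $\beta^{1/3}$.

For the other two conditions, first consider independent $\operatorname{Bernoulli}(p)$ treatments. Then $\mathbb EQ=|I|/n\ge7/8$, and changing one treatment changes $Q$ by $O(t/n)$. By the bounded-differences inequality, condition 2 fails with probability at most $e^{-cn/t^2}$. By Hoeffding's inequality, condition 3 fails with probability at most

$$2^{|H|}e^{-p(1-p)\Theta/2}\le e^{-\sqrt n}.$$

Conditioning on $k$ treated units multiplies these probabilities by at most $n+1$. Thus

$$\nu_{n,k}(\mathcal E)\ge1-\beta^{1/3}-o(1).$$

**Probability under the lift.** Condition on $\boldsymbol U_H=h$. There are three cases, and all bounds are uniform in $h$.

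*Case 1: $|\mu^h|^2\ge\Theta$.* The variable $\langle\mu^h,X_I\rangle$ has mean $|\mu^h|^2$ and variance $O(t|\mu^h|^2)$. By Chebyshev's inequality, condition 3 holds with probability $O(t/\Theta)=o(1)$.

*Case 2: $|\mu^h|^2<\Theta$ and $\operatorname{Var}(S\mid h)<n/4$.* For large $n$,

$$\mathbb E[Q\mid h]=\frac{\operatorname{Var}(S\mid h)}n+\frac1n\sum_{i\in I}\sum_{j\in N_i}\mu_i^h\mu_j^h\le\frac14+\frac{t\Theta}n\le\frac12.$$

Each summand $X_i\sum_{j\in N_i}X_j$ is $O(t)$. It is independent of every summand whose index is at graph distance more than three, which leaves at most $t^3$ summands. Hence $\operatorname{Var}(Q\mid h)=O(t^5/n)=o(1)$, and condition 2 holds with probability $o(1)$.

*Case 3: $|\mu^h|^2<\Theta$ and $\operatorname{Var}(S\mid h)\ge n/4$.* The standardized $S$ is within Wasserstein distance $O(t^2/\sqrt n)=o(1)$ of $\mathcal N(0,1)$. Condition 1 confines it to an interval of length at most $4\beta^{1/3}$. It therefore holds with probability at most $2\beta^{1/3}+o(1)$.

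Averaging over $h$ shows that the error of the lift is at least $1-3\beta^{1/3}-o(1)$. For large $n$ this exceeds $1-\eta$, which proves the theorem. ∎

### Proof of Proposition 5.1

Let $d=\deg(\tau)$. Since $\varepsilon<1/3$, we have $d\ge1$. A product of $j\le4$ distinct treatments is a multilinear polynomial in the seeds with integer coefficients and degree at most $4d$. Its mean is thus a multiple of $16^{-d}$, as is $2^{-j}$. Under $\nu_{n,n/2}$, its mean is within $C/n$ of $2^{-j}$.

If $16^{-d}>\varepsilon+C/n$, all these means equal $2^{-j}$, so the lifted treatments are four-wise independent fair bits. Then $S=\sum_i(2Z_i-1)$ has $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. By Cauchy–Schwarz, $\mathbb P(S\ne0)\ge1/3$. Since $S=0$ under $\nu_{n,n/2}$, this contradicts $\varepsilon<1/3$. ∎
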